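# The Largest Margins by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2022) showed that, on balanced data with normalized features and prototypes, the minimizers of the generalized margin softmax loss have the largest possible class and sample margins. We prove this theorem with one algebraic identity and one application of the weighted AM–GM inequality. The proof covers the full range of parameters, determines the minimum and all minimizers, and uses no result on sphere packing. The same lines give a stability estimate and the companion theorem for imbalanced data. Separately, we show that a description of the optimal features stated in that work for arbitrarily many classes is incorrect, and we prove a replacement.

## 1 Introduction

Classifiers are often trained with unit-length features and class prototypes, using a softmax loss that may handicap the correct class. NormFace (Wang et al., 2017) and CosFace (Wang et al., 2018) are standard examples. Zhou et al. (2022) placed such losses in one family, the generalized margin softmax (GM-Softmax). Their main result, Theorem 3.2, says that on balanced data with $k\le d+1$ classes in dimension $d$, every loss in the family maximizes both the class margin and the sample margin. At an optimum, the prototypes form a regular simplex and each feature equals its prototype. This is the geometry of *neural collapse* (Papyan et al., 2020).

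For ordinary cross-entropy, results of this kind have many proofs. Lu and Steinerberger (2022) treat unit vectors with one sample per class. E and Wojtowytsch (2020), Graf et al. (2021), Fang et al. (2021) and Zhu et al. (2021) treat other norm constraints or penalties. Yaras et al. (2022) and Koromilas et al. (2026) treat normalized losses with $d\ge k$. The usual argument, which Zhou et al. also follow, passes through several convexity and norm estimates and then reconciles their equality conditions.

How much of this chain is needed? We show that, in suitable variables, one convexity step suffices. Our contributions are as follows:

- We introduce residuals whose total, on balanced data, is a sum of squares (Lemma 2.1). This identifies the largest margins at once (Proposition 2.2).
- We bound the excess loss below by a multiple of the same total. This proves the main theorem of Zhou et al. (Theorem 3.1) and its imbalanced version (Theorem 3.2).
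- Independently of that proof, we express the largest sample margin through the largest class margin for every $k$ and $d$ (Theorem 3.3).

## 2 Measures of Compactness and Separability

Throughout, $d\ge2$ and $k\ge2$. The prototypes $w_1,\dots,w_k$ and features $z_1,\dots,z_N$ are free variables on the unit sphere $\mathbb S^{d-1}$. Sample $i$ has label $y_i$, and every class is nonempty. The data are *balanced* if all classes have the same size. **Complete proofs are given in Appendix A.**

### 2.1 Class Margin

The class margin is the smallest angle between two prototypes:
$$m_c=\min_{j\ne l}\angle(w_j,w_l).$$
We call a configuration *collapsed* if
$$z_i=w_{y_i}\ \text{ for all } i,\qquad w_j^{\mathrm T}w_l=-\tfrac1{k-1}\ \text{ for all } j\ne l .$$
Collapsed configurations exist when $k\le d+1$. Indeed, the unit vectors $\sqrt{k/(k-1)}\,(e_j-\frac1k\mathbf 1)\in\mathbb R^k$ have these inner products and lie in a subspace of dimension $k-1$.

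### 2.2 Sample Margin

The margin of sample $i$ and the minimal sample margin are
$$\gamma_i=w_{y_i}^{\mathrm T}z_i-\max_{j\ne y_i}w_j^{\mathrm T}z_i,\qquad \gamma_{\min}=\min_i\gamma_i .$$
We measure the departure from collapse by the residuals
$$\delta_i=1-w_{y_i}^{\mathrm T}z_i=\tfrac12\|z_i-w_{y_i}\|^2,\qquad r_{ij}=w_j^{\mathrm T}z_i+\frac1{k-1}+\frac{\delta_i}2\quad(j\ne y_i).\tag{2.1}$$
A configuration is collapsed exactly when all $\delta_i$ and $r_{ij}$ vanish. A single $r_{ij}$ may be negative, but on balanced data their total cannot be. Write $\bar w=\frac1k\sum_jw_j$.

**Lemma 2.1.** *For every sample $i$,*
$$\sum_{j\ne y_i}r_{ij}=\frac{\delta_i}2+\frac k4\,\|z_i-w_{y_i}+2\bar w\|^2+k\,\bar w^{\mathrm T}(w_{y_i}-\bar w).\tag{2.2}$$
*Consequently, for balanced data,*
$$\sum_i\sum_{j\ne y_i}r_{ij}\ \ge\ \frac12\sum_i\delta_i\ \ge\ 0.\tag{2.3}$$

The largest margins can be read off from (2.3).

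**Proposition 2.2.** *Let $k\le d+1$, with any class sizes. The maximum of $\gamma_{\min}$ is $\frac k{k-1}$, attained exactly at the collapsed configurations. The maximum of $m_c$ is $\arccos\frac{-1}{k-1}$.*

## 3 Attaining the Largest Margins

### 3.1 Class-Balanced Case

The GM-Softmax loss of sample $i$ is
$$L_i=-\log\frac{\exp(s(\alpha_1w_{y_i}^{\mathrm T}z_i+\beta_1))}{\exp(s(\alpha_2w_{y_i}^{\mathrm T}z_i+\beta_2))+\sum_{j\ne y_i}\exp(s\,w_j^{\mathrm T}z_i)},\tag{3.1}$$
where $s>0$, $\alpha_1\ge\frac12$, $\alpha_2\le\alpha_1$ and $\beta_1,\beta_2\in\mathbb R$. The risk is $L=\frac1N\sum_iL_i$. Put
$$A=e^{s(\alpha_2-\alpha_1+\beta_2-\beta_1)},\qquad B=e^{-s\left(\frac1{k-1}+\alpha_1+\beta_1\right)},\qquad L^*=\log\big(A+(k-1)B\big).$$

**Theorem 3.1** (Zhou et al., 2022, Theorem 3.2). *For balanced data and $k\le d+1$, the minimum of $L$ is $L^*$, attained exactly at the collapsed configurations. Every minimizer has the largest class margin, $\arccos\frac{-1}{k-1}$, and the largest minimal sample margin, $\frac k{k-1}$.*

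The appendix of Zhou et al. states this minimum with the sign of the exponent in $A$ reversed. The last line of their calculation agrees with $L^*$.

The proof shows by AM–GM that $L_i-L^*\ge sq\sum_{j\ne y_i}r_{ij}$, where $q=Be^{-L^*}$, and then applies (2.3). It therefore also gives the stability estimate
$$L-L^*\ \ge\ \frac{sq}{4N}\sum_i\|z_i-w_{y_i}\|^2.\tag{3.2}$$
For earlier estimates on near-minimizers of cross-entropy, see Pan and Cao (2023).

### 3.2 Class-Imbalanced Case

Balance is used only to cancel the last term of (2.2). If $\bar w=0$, that term vanishes for each sample separately, so the parameters may even vary with the sample.

**Theorem 3.2** (Zhou et al., 2022, Theorem 3.5). *Let $k\le d+1$, with any class sizes. Let sample $i$ have its own parameters $\alpha_{i1}\ge\frac12$, $\alpha_{i2}\le\alpha_{i1}$, $\beta_{i1}$, $\beta_{i2}$ in (3.1). Subject to $\bar w=0$, the minimizers of $L$ are exactly the collapsed configurations.*

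### 3.3 Arbitrary Number of Classes

Theorem 2.2 of Zhou et al. describes the maximizers of $\gamma_{\min}$ for all $k$ and $d$. For $k\le d+1$ it amounts to Proposition 2.2. In general its formula for the features is false, as Appendix B shows. The link it proposes between the two margins can nevertheless be established in the following form.

Let $\theta^*$ be the largest class margin of $k$ points on $\mathbb S^{d-1}$, and call a set of prototypes attaining it an *optimal code*. A *rattler* of an optimal code is a point whose angle to every other point exceeds $\theta^*$.

**Theorem 3.3.** *For all $k,d\ge2$ and any class sizes, the maximum of $\gamma_{\min}$ is $1-\cos\theta^*$. It is attained by every optimal code with $z_i=w_{y_i}$. If no optimal code has a rattler, there are no other maximizers.*

Jiang et al. (2024) study the prototypes of these maximizers under the name *softmax codes*, and conjecture that they are exactly the optimal codes. They prove this for $d=2$ and for $k\le d+1$, and Alcala et al. (2026) prove it for $d+2\le k\le2d$. Theorem 3.3 gives one inclusion for all $k$ and $d$, and the other in the absence of rattlers. We do not settle the second inclusion when rattlers occur.

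## 4 Comparison with Earlier Proofs

The table lists the steps of the closest arguments.

| Proof | Setting | Convexity steps | Geometric steps |
|---|---|---|---|
| Lu and Steinerberger (2022) | Cross-entropy, one sample per class | Jensen twice | Spectrum of a Kronecker product, Cauchy–Schwarz |
| Zhou et al. (2022) | GM-Softmax | Jensen twice | Cauchy–Schwarz twice, a centroid estimate, a cited packing theorem |
| Alcala et al. (2026), Lemma 13 | Features assumed equal to prototypes | Jensen twice | One square |
| Theorem 3.1 | GM-Softmax | AM–GM once | Identity (2.2) |

The equality case also becomes shorter. Zhou et al. arrive at five families of conditions, which must then be reduced to the simplex. Here the conditions are $\delta_i=0$ and $r_{ij}=0$, which are the definition of collapse.

Both ingredients have precedents. The AM–GM step is the tangent-plane bound for log-sum-exp. Fang et al. (2021) and Zhu et al. (2021) use such linear bounds for cross-entropy, followed by norm estimates on class means. The square in (2.2) extends the classical use of $\|\sum_jw_j\|^2\ge0$ in the simplex bound (Rankin, 1955), and it takes the place of the eigenvalue bound of Lu and Steinerberger. Our contribution is the choice of residuals (2.1) and the identity (2.2), which make the two ingredients meet with no estimate in between.

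## 5 Conclusion

The excess GM-Softmax risk dominates a positive multiple of a sum of residuals, and on balanced data this sum is a sum of squares. The minimum, the minimizers and the optimality of both margins follow from these two facts. Like the original theorem, the results concern global optima over free features and do not address training dynamics.

## References

J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

W. E and S. Wojtowytsch. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

F. Graf, C. Hofer, M. Niethammer, and R. Kwitt. Dissecting supervised contrastive learning. *ICML*, 2021.

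J. Jiang, J. Zhou, P. Wang, Q. Qu, D. G. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. *ICML*, 2024. arXiv:2310.05351.

P. Koromilas, T. Giannakopoulos, M. A. Nicolaou, and Y. Panagakis. Neural collapse by design: Learning class prototypes on the hypersphere. *ICML*, 2026. arXiv:2605.20302.

J. Lu and S. Steinerberger. Neural collapse under cross-entropy loss. *Applied and Computational Harmonic Analysis*, 2022. arXiv:2012.08465.

L. Pan and X. Cao. Towards understanding neural collapse: The effects of batch normalization and weight decay. arXiv:2309.04644, 2023.

V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 1955.

F. Wang, X. Xiang, J. Cheng, and A. L. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*, 2017.

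H. Wang et al. CosFace: Large margin cosine loss for deep face recognition. *CVPR*, 2018.

C. Yaras, P. Wang, Z. Zhu, L. Balzano, and Q. Qu. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*, 2022. arXiv:2209.09211.

X. Zhou, X. Liu, D. Zhai, J. Jiang, X. Gao, and X. Ji. Learning towards the largest margins. *ICLR*, 2022. arXiv:2206.11589.

Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021. arXiv:2105.02375.

# Appendix

## A Proofs

The first three proofs make up the whole argument for the main theorem.

**Lemma 2.1.** *Identity (2.2) holds for every sample, and (2.3) holds for balanced data.*

*Proof.* By (2.1), the left side of (2.2) is
$$k\bar w^{\mathrm T}z_i-(1-\delta_i)+1+\tfrac{k-1}2\delta_i=k\bar w^{\mathrm T}z_i+\tfrac{k+1}2\delta_i .$$
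The right side has the same value, because
$$\tfrac14\|z_i-w_{y_i}+2\bar w\|^2=\tfrac12\delta_i+\bar w^{\mathrm T}z_i-\bar w^{\mathrm T}(w_{y_i}-\bar w).$$
For balanced data $\sum_i(w_{y_i}-\bar w)=0$, so summing (2.2) over $i$ gives (2.3). ∎

**Proposition 2.2.** *For $k\le d+1$, the maximum of $\gamma_{\min}$ is $\frac k{k-1}$, attained exactly at the collapsed configurations, and the maximum of $m_c$ is $\arccos\frac{-1}{k-1}$.*

*Proof.* Collapsed configurations exist and have these two margins. By (2.1),
$$\gamma_i=\tfrac k{k-1}-\tfrac12\delta_i-\max_{j\ne y_i}r_{ij}.$$
If $\gamma_{\min}\ge\frac k{k-1}$, then every $r_{ij}\le0$. On balanced data, (2.3) then forces all residuals to vanish. On other data, apply this to each subset consisting of one sample per class.

For arbitrary prototypes, the choice $z_i=w_{y_i}$ gives $1-\cos m_c=\gamma_{\min}\le\frac k{k-1}$, which is the bound on $m_c$. ∎

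**Theorem 3.1.** *For balanced data and $k\le d+1$, the minimum of $L$ is $L^*$, attained exactly at the collapsed configurations. These maximize both margins.*

*Proof.* Let $p=Ae^{-L^*}$ and $q=Be^{-L^*}$, so that $p,q>0$ and $p+(k-1)q=1$. Substituting (2.1) into (3.1) gives
$$\begin{aligned}
e^{L_i-L^*}&=p\,e^{s(\alpha_1-\alpha_2)\delta_i}+q\,e^{s(\alpha_1-\frac12)\delta_i}\sum_{j\ne y_i}e^{sr_{ij}}\\
&\ge\ p+q\sum_{j\ne y_i}e^{sr_{ij}}\ \ge\ \exp\Big(sq\sum_{j\ne y_i}r_{ij}\Big).
\end{aligned}\tag{A.1}$$
The first inequality uses $\alpha_1\ge\alpha_2$, $\alpha_1\ge\frac12$ and $\delta_i\ge0$. The second is AM–GM for the number $1$, with weight $p$, and the numbers $e^{sr_{ij}}$, with weight $q$ each. Take logarithms, sum over $i$, and apply (2.3):
$$N(L-L^*)\ \ge\ sq\sum_i\sum_{j\ne y_i}r_{ij}\ \ge\ \frac{sq}2\sum_i\delta_i\ \ge\ 0.$$
This proves $L\ge L^*$, and also (3.2).

If $L=L^*$, then every $\delta_i=0$ and (A.1) is tight for every $i$. Equality in AM–GM means $e^{sr_{ij}}=1$, so every $r_{ij}=0$ and the configuration is collapsed. Conversely, at a collapsed configuration the first line of (A.1) gives $L_i=L^*$. Such configurations exist and maximize both margins by Proposition 2.2. ∎

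**Theorem 3.2.** *For $k\le d+1$, any class sizes and sample-dependent parameters, the minimizers of $L$ subject to $\bar w=0$ are exactly the collapsed configurations.*

*Proof.* Define $L_i^*$ and $q_i$ from the parameters of sample $i$. When $\bar w=0$, (A.1) and (2.2) give
$$L_i-L_i^*\ge sq_i\sum_{j\ne y_i}r_{ij}\ge\tfrac12sq_i\delta_i\ge0 .$$
As above, $L_i=L_i^*$ holds exactly when the residuals of sample $i$ vanish. Collapsed configurations satisfy the constraint, since for them $\|\sum_jw_j\|^2=k-\frac{k(k-1)}{k-1}=0$. ∎

**Theorem 3.3.** *The maximum of $\gamma_{\min}$ is $1-\cos\theta^*$, attained by every optimal code with $z_i=w_{y_i}$. If no optimal code has a rattler, there are no other maximizers.*

*Proof.* An optimal code with $z_i=w_{y_i}$ has $\gamma_{\min}=1-\cos\theta^*>0$. Now take any configuration with $\gamma:=\gamma_{\min}\ge1-\cos\theta^*$. We show that the bisectors of prototypes and features form an optimal code.

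Choose one feature $v_j$ from each class $j$. Then
$$(w_j-w_l)^{\mathrm T}v_j\ge\gamma\qquad(l\ne j).\tag{A.2}$$
If $t=w_j^{\mathrm T}v_j$ is negative, replace $v_j$ by its reflection $v_j-2tw_j$. This is again a unit vector, and the left side of (A.2) changes by $-2t(1-w_l^{\mathrm T}w_j)\ge0$. We may thus assume $w_j^{\mathrm T}v_j\ge0$ for all $j$.

Put $a_j=\frac12\|v_j+w_j\|$ and $b_j=\frac12\|v_j-w_j\|$. Then $a_j^2+b_j^2=1$ and $a_j\ge b_j$, so $0<a_j\le1$. From
$$|a_j-a_l|\,(a_j+a_l)=|b_j-b_l|\,(b_j+b_l)$$
we obtain $|a_j-a_l|\le|b_j-b_l|$.

Let $u_j=(v_j+w_j)/(2a_j)\in\mathbb S^{d-1}$. Add (A.2) for $(j,l)$ and $(l,j)$, then use polarization and the reverse triangle inequality:
$$\begin{aligned}
2\gamma&\le(w_j-w_l)^{\mathrm T}(v_j-v_l)\\
&=\|a_ju_j-a_lu_l\|^2-\tfrac14\|(v_j-w_j)-(v_l-w_l)\|^2\\
&\le a_ja_l\|u_j-u_l\|^2+(a_j-a_l)^2-(b_j-b_l)^2\\
&\le a_ja_l\|u_j-u_l\|^2 .
\end{aligned}\tag{A.3}$$
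Hence $\|u_j-u_l\|^2\ge2\gamma\ge2(1-\cos\theta^*)$ for all $j\ne l$. By the definition of $\theta^*$, some pair has squared distance at most $2(1-\cos\theta^*)$. Therefore $\gamma=1-\cos\theta^*$, and the $u_j$ form an optimal code.

Suppose that no optimal code has a rattler. Then each $j$ has a partner $l$ with $\|u_j-u_l\|^2=2\gamma$, and (A.3) forces $a_j=1$. Thus $v_j=w_j=u_j$, and the prototypes form an optimal code. No feature was reflected, since it would originally have been $-w_j$, whose margin is not positive. The chosen features were arbitrary, so $z_i=w_{y_i}$ for all $i$. ∎

## B Further Analysis: A Counterexample

Theorem 2.2 of Zhou et al. (2022) asserts, for all $k$ and $d$, that a configuration maximizes $\gamma_{\min}$ if and only if two conditions hold. The prototypes form an optimal code, and each $z_i$ is the unit vector along $w_{y_i}-c_{y_i}$, where $c_j$ is the centroid of the other prototypes nearest to $w_j$.

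Take $d=3$, $k=5$ and the prototypes $\pm e_1,\pm e_2,e_3$, whose class margin is $\pi/2$. They form an optimal code, by the following standard argument. Any five points of $\mathbb R^3$ are affinely dependent, so some vector $x$ is a convex combination of each of two disjoint subsets of them. Expanding $x^{\mathrm T}x\ge0$ with these two representations shows that two of the points have nonnegative inner product. Hence $\theta^*=\pi/2$.

The prototypes nearest to $e_1$ are $e_2,-e_2,e_3$, with centroid $e_3/3$. The formula therefore assigns to this class the feature $(3e_1-e_3)/\sqrt{10}$, whose margin is $3/\sqrt{10}<1$. The choice $z_i=w_{y_i}$ gives $\gamma_{\min}=1$, so the prescribed configuration is not a maximizer. This example has $k>d+1$ and does not affect Theorems 3.1 and 3.2.
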